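# Undecidability of the trajectory boundedness problem for hyperbolic systems in a quarter plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order symmetric hyperbolic systems in a quarter plane, with constant rational coefficients and constant rational boundary conditions. We prove that it is undecidable whether their trajectories are bounded in $L^2$, and that strong well-posedness in the sense of Kreiss is undecidable too. This holds for diagonal systems of a fixed size that satisfy the uniform Kreiss–Lopatinskii condition on each side. The algebraic criteria known for a half plane therefore have no decidable counterpart for symmetric systems at a corner. We also prove that exponential stability of dissipative systems of this type on the unit square is undecidable. Without a boundary, boundedness can be decided in polynomial time in each fixed space dimension.

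## I. Introduction

Our subject is the problem of deciding whether a linear hyperbolic system with constant rational coefficients, posed in a planar domain with a corner, has bounded trajectories (Problem 1 in Section II). We prove that no algorithm solves it.

For finite-dimensional Linear Time Invariant (LTI) systems, Berger and Jungers [1] showed that boundedness is decidable in polynomial time. Their algorithm rests on an algebraic description of the bounded systems, and such descriptions also exist for some LTI systems governed by partial differential equations. On the whole space, one is given by the Kreiss matrix theorem [2]. For strictly hyperbolic systems in a half space with noncharacteristic boundary, strong well-posedness is equivalent to the *uniform Kreiss–Lopatinskii condition* [3]. Both conditions are first-order sentences over the reals, so both are decidable.

The next domain to consider is the quarter plane, which is the local model of a corner of a rectangle. Osher [4], [5] and Sarason and Smoller [6] showed that a problem can be ill-posed there although each side satisfies Kreiss's condition. The positive results of [4] require an additional hypothesis, the invertibility of an operator acting on boundary traces. Several classes of corner problems have been analyzed since, e.g., in [7], [8], but to our knowledge no general test in terms of the coefficients has been found. We show that for symmetric hyperbolic systems there is none.

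*Objectives and methodology.* We use only transport equations with constant velocities, coupled through the boundary conditions. The proof rests on three observations.

1. A ray bouncing between the two sides at distance $r$ from the corner has a round-trip time proportional to $r$. A resonant wave makes an integer number $\nu$ of oscillations during time $r$. This integer serves as a register.
2. Rays of different slopes multiply $r$, and hence $\nu$, by rational constants. Interference between rays of different speeds tests the divisibility of $\nu$. These operations suffice for universal computation.
3. If both boundary matrices are orthogonal projections, a wave conserves its energy only when it satisfies a prescribed list of linear relations. We choose the relations so that such a wave records an infinite computation.

The divisibility tests are exact only at resonance. The main estimate shows that, when the computation halts, *every* wave loses a fixed fraction of its energy in a round trip, whatever its frequency.

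*Comparison with the literature.* Boundedness is undecidable for switched linear systems [9], and stability is undecidable for constrained random walks in an orthant [10]. Ray tracing is undecidable in three-dimensional arrangements of optical elements [11]. Our systems have no switching signal and no obstacle. They are linear, the domain is a fixed planar one, and the program is contained in constant matrices.

Several ingredients are borrowed. The encoding of two counters in one integer is Minsky's [12]. Recording a computation in the kernel of an operator is the history state construction of Feynman and Kitaev [13], and biased weights along the history appear in [14]. Machines are simulated in group rings in [15]. The combination of dilations with averages over roots of unity is the one found in the Bost–Connes algebra [16]. Our contribution is to realize these operations in a constant-coefficient corner problem, with estimates that are uniform in the frequency.

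*Outline.* Section II states the problems and the results, and Section III collects known facts. Sections IV and V treat the quarter plane and the square. The Appendix contains two proofs that only assemble classical tools.

*Notation.* We write $\mathbb R_+=(0,\infty)$, $Q=\mathbb R_+^2$ and $\mathbf e(\theta)=e^{-2\pi i\theta}$. Functions are complex-valued, and $\|\cdot\|$ is the $L^2$ norm in the space variables. For functions of time, $\|f\|_\gamma^2=\int_0^\infty e^{-2\gamma t}\|f(t)\|^2dt$. The letters $c$ and $C$, without index, denote positive constants that may depend on the system, but not on the frequency, on $\gamma$ or on the data.

## II. Problem statement and main results

**Definition 1.** A *corner system* of size $n$ consists of positive rationals $a_k,b_k,a_k',b_k'$ $(1\le k\le n)$ and matrices $R,S\in\mathbb Q^{n\times n}$. Its unknown $u=(v,w)$ takes values in $\mathbb C^n\times\mathbb C^n$ and satisfies, for $t>0$ and $(x,y)\in Q$,

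$$
\begin{aligned}
\partial_tv_k-a_k\partial_xv_k+b_k\partial_yv_k&=F_k,\\
\partial_tw_k+a_k'\partial_xw_k-b_k'\partial_yw_k&=F_{n+k},
\end{aligned}\tag{1}
$$

$$
v=Rw+g_1\ \text{ on }\{y=0\},\qquad w=Sv+g_2\ \text{ on }\{x=0\}.\tag{2}
$$

A *solution* is a distributional solution in $C([0,\infty);L^2(Q))$ whose boundary traces are square integrable over every bounded time interval. A *trajectory* is a solution with $F=0$ and $g=(g_1,g_2)=0$.

A corner system is symmetric hyperbolic, and both sides are noncharacteristic. On each side, (2) gives the incoming components in terms of the outgoing ones. Since (1) is diagonal, the stable subspace of each half-plane problem is spanned by the incoming components at every frequency. Each side therefore satisfies the uniform Kreiss–Lopatinskii condition.

**Definition 2.** A corner system is *strongly well-posed* if there is $C$ with the following property. For every $\gamma>0$ and all data $u(0),F,g$ for which the right-hand side of (3) is finite, there is a unique solution, and

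$$
\sup_{t\ge0}e^{-2\gamma t}\|u(t)\|^2+\gamma\|u\|_\gamma^2+\|u|_{\partial Q}\|_\gamma^2
\le C\Big(\|u(0)\|^2+\tfrac1\gamma\|F\|_\gamma^2+\|g\|_\gamma^2\Big).\tag{3}
$$

> **Problem 1.** Given a corner system, decide whether there is $C$ such that $\|u(t)\|\le C\|u(0)\|$ for every trajectory $u$ and every $t\ge0$.

If $u$ is a trajectory, then so is $u(\ell t,\ell x,\ell y)$ for each $\ell>0$. The bound in Problem 1 thus holds for all $t\ge0$ as soon as it holds for $0\le t\le1$. It is the basic a priori estimate of $L^2$ well-posedness. It follows from (3) by letting $\gamma\to0$.

**Theorem 1.** There are an undecidable set $H\subset\mathbb N$ and a computable sequence of corner systems $\Sigma_m$, all of the same size, such that:

1. if $m\in H$, then $\Sigma_m$ is strongly well-posed;
2. if $m\notin H$, then $\Sigma_m$ has a trajectory whose norm grows at least linearly in $t$.

In particular, Problem 1 and strong well-posedness are both undecidable.

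The second problem concerns boundary stabilization on a bounded domain. Call a corner system *dissipative* if $b_k/a_k=b_k'/a_k'=:q_k$ for all $k$, the matrix $R$ is a contraction for the Euclidean norm, and $S$ is a contraction for the norm

$$|z|_q^2=\sum_k|z_k|^2/q_k .$$

We pose such a system on $(0,1)^2$ by keeping (2) and letting nothing enter through the other two sides: $v=0$ on $\{x=1\}$ and $w=0$ on $\{y=1\}$.

> **Problem 2.** Given a dissipative corner system, decide whether there are $C,\omega>0$ such that $\|u(t)\|\le Ce^{-\omega t}\|u(0)\|$ for every trajectory $u$ on the unit square and every $t\ge0$.

**Theorem 2.** Problem 2 is undecidable, even for systems of a suitable fixed size.

For comparison, consider $\partial_tu=A(\partial_1,\dots,\partial_d)u$ on $\mathbb R^d$. By Plancherel's theorem, boundedness in $L^2$ is the following question.

> **Problem 3.** Given $A\in\mathbb Q[z_1,\dots,z_d]^{n\times n}$ in dense representation, decide whether $\sup_{t\ge0,\ \xi\in\mathbb R^d}\|e^{tA(i\xi)}\|<\infty$.

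**Theorem 3.** For each fixed $d$, Problem 3 can be solved in time polynomial in the bit size of $A$.

The case $d=0$ is the continuous-time theorem of [1]. Theorem 3 follows quickly from known results and is proved in Appendix B.

## III. Preliminary results

### A. One-register programs

A *program* is a finite directed graph whose vertices are called states. It acts on an integer register $\nu$. One state is initial, and one is the halting state, which has no outgoing edge. Each non-halting state is of one of two kinds, for some $p\in\{2,3\}$.

- A *multiplication state* has one outgoing edge, which replaces $\nu$ by $p\nu$.
- A *division state* has two outgoing edges. The first is taken if $p\mid\nu$ and replaces $\nu$ by $\nu/p$. The second is taken otherwise and leaves $\nu$ unchanged.

This is a two-counter machine whose counters are the exponents of $2$ and $3$ in $\nu$.

**Proposition 4** (Minsky [12, Ch. 14]). There is a program for which the set $H$ of those $m\in\mathbb N$ such that the program halts from $\nu=2^m$ is undecidable.

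### B. Transport equations

**Lemma 5** (Folk). Consider a single equation of (1), with unknown $z$, on $Q$ or on a square. Given an initial value in $L^2$, and a source and an inflow trace $z_{\rm in}$ that are square integrable over bounded time intervals, there is a unique solution. It is obtained by integrating along characteristics. For $\gamma>0$, it satisfies

$$
\sup_te^{-2\gamma t}\|z(t)\|^2+\gamma\|z\|_\gamma^2+\|z_{\rm out}\|_\gamma^2
\le C\Big(\|z(0)\|^2+\tfrac1\gamma\|F\|_\gamma^2+\|z_{\rm in}\|_\gamma^2\Big),\tag{4}
$$

where $z_{\rm out}$ is the outflow trace. If $F=0$, this also holds for $\gamma=0$.

*Proof.* See Appendix A. ∎

For a dissipative system, define the energy by

$$\|u\|_E^2=\sum_k\big(\|v_k\|^2/b_k+\|w_k\|^2/b_k'\big).$$

The proof of Lemma 5 shows that any two solutions $u,\tilde u$ of (1) on $Q$ with $F=0$ satisfy

$$
\frac{d}{dt}\langle\tilde u,u\rangle_E
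=\int_{y=0}\big(\langle\tilde v,v\rangle-\langle\tilde w,w\rangle\big)dx
+\int_{x=0}\big(\langle\tilde w,w\rangle_q-\langle\tilde v,v\rangle_q\big)dy.\tag{5}
$$

On a square, one adds the flux entering through the other two sides and subtracts the flux leaving through them. In both domains, the energy of a trajectory is nonincreasing.

### C. The round-trip operator

Consider a dissipative system, and put $c_k=1/a_k$ and $c_k'=1/a_k'$. The component $v_k$ travels from $(r,0)$ to $(0,q_kr)$ in time $c_kr$, and $w_k$ travels back in time $c_k'r$. For functions extended by zero to $t<0$, set

$$
(\mathbf Uf)_k(t,y)=f_k(t-c_ky/q_k,\ y/q_k),\qquad
(\mathbf U'f)_k(t,x)=f_k(t-c_k'x,\ q_kx).
$$

By Lemma 5, the data and the trace $f=v|_{y=0}$ determine $v$, and then $w$. The remaining boundary condition reads

$$
f=\mathbf Tf+h,\qquad \mathbf T=R\,\mathbf U'S\,\mathbf U,\tag{6}
$$

where $h$ is the value of $Rw+g_1$ on $\{y=0\}$ obtained with $f=0$. By (4), $\|h\|_\gamma^2$ is bounded by a multiple of the right-hand side of (3).

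The Laplace transform in $t$ turns $\mathbf T$ into $T(s)=RU'(s)SU(s)$, where

$$
(U(s)f)_k(y)=e^{-sc_ky/q_k}f_k(y/q_k),\qquad (U'(s)f)_k(x)=e^{-sc_k'x}f_k(q_kx).
$$

We measure functions on $\{x=0\}$ by the $L^2$ norm $\|\cdot\|_q$ built on $|\cdot|_q$. For $\operatorname{Re}s\ge0$, all four factors of $T(s)$ are then contractions.

On the unit square, (6) holds with $T(s)$ replaced by

$$T_\square(s)=XRU'(s)XSU(s),$$

where $X$ is multiplication by the indicator function of $(0,1)$.

## IV. Proof of Theorem 1

Fix the program of Proposition 4. Number its states $1,\dots,J$, with $1$ initial and $J$ halting. Given $m$, add a state $0$ with a single edge $0\to1$ that multiplies the register by $2^m$. Let $M$ be the total number of edges, and put $\lambda=1/(4M)$.

By *the run* we mean the computation that starts in state $0$ with $\nu=1$. It is finite if and only if $m\in H$. Let $\mathcal V$ be the set of integers, of either sign, that are coprime to $6$. The computation that starts in state $0$ with any $\nu\in\mathcal V$ follows the same edges as the run.

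### A. Step 1: From the program to linear relations

For $p\in\{2,3\}$, let

$$\sigma_p(\theta)=\frac1p\sum_{l=0}^{p-1}\mathbf e(l\theta/p).$$

At an integer $\theta$, this equals $1$ if $p\mid\theta$ and $0$ otherwise. Give each edge $\alpha$ a multiplier $q_\alpha$ and a guard $\chi_\alpha$:

| edge | $q_\alpha$ | $\chi_\alpha$ |
|---|---|---|
| $0\to1$ | $2^m$ | $1$ |
| multiplication | $p$ | $1$ |
| successful division | $1/p$ | $\sigma_p$ |
| failed division | $1$ | $1-\sigma_p$ |

For $\tau\in\mathbb R$, define an operator on $L^2(\mathbb R_+)$ by

$$(\Phi_\alpha\varphi)(y)=\chi_\alpha\Big(\frac{\tau y}{2\pi q_\alpha}\Big)\,\varphi(y/q_\alpha).$$

Its norm is at most $\sqrt{q_\alpha}\,\sup|\chi_\alpha|$, which is at most $2$ for every edge other than $0\to1$.

Let $\psi=(\psi_0,\dots,\psi_J)\in L^2(\mathbb R_+;\mathbb C^{J+1})$, and write $\theta=\tau y/(2\pi)$. Define $D_\tau\psi$ to be the vector of the following functions of $y$:

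$$
(1-\mathbf e(\theta))\psi_0,\qquad\sigma_2(\theta)\psi_0,\qquad\sigma_3(\theta)\psi_0,\tag{7a}
$$

$$
\psi_j-\lambda\sum_{\alpha:\,j'\to j}\Phi_\alpha\psi_{j'}\qquad(1\le j\le J),\tag{7b}
$$

$$
\psi_J.\tag{7c}
$$

The sum in (7b) runs over all edges that enter $j$. The vanishing of (7a) places the initial register in $\mathcal V$, that of (7b) propagates the computation, and that of (7c) forbids halting.

**Lemma 6.** Let $\delta=\|D_\tau\psi\|$. For every $m$,

$$
\|\operatorname{dist}(\theta,\mathcal V)\,\psi_0\|\le C\delta,\qquad \|\psi\|\le C(\|\psi_0\|+\delta).\tag{8}
$$

If $m\in H$, then $\|\psi\|\le C\delta$. The constants do not depend on $\tau$.

*Proof.* The function $|1-\mathbf e|+|\sigma_2|+|\sigma_3|$ is continuous and $6$-periodic, and its zero set is $\mathcal V$. Near $\mathcal V$, its first term is at least $4\operatorname{dist}(\cdot,\mathcal V)$. Hence the function is at least $c\operatorname{dist}(\cdot,\mathcal V)$ everywhere. With (7a), this gives the first inequality.

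Write $\psi'=(\psi_1,\dots,\psi_J)$. Then (7b) has the form $\psi'-\lambda\Phi'\psi'-\lambda\Phi^0\psi_0$, where $\Phi^0$ comes from the edge $0\to1$ and $\Phi'$ from the other edges. We have $\|\lambda\Phi'\|\le2M\lambda=1/2$. Therefore

$$
\psi'=\sum_{l\ge0}(\lambda\Phi')^l\lambda\Phi^0\psi_0+O(\delta),\tag{9}
$$

where $O(\delta)$ stands for a function of norm at most $C\delta$. This gives the second inequality.

The term of index $l$ in (9) is a sum over the paths of length $l+1$ that start at state $0$. For such a path $P=(\alpha_1,\dots,\alpha_{l+1})$, put

$$q_P=\prod_jq_{\alpha_j},\qquad W_P(\theta)=\prod_j\chi_{\alpha_j}(q_{\alpha_1}\cdots q_{\alpha_{j-1}}\theta).$$

The contribution of $P$ lies in the component indexed by its last state. By a change of variable, its norm is

$$
\lambda^{l+1}\sqrt{q_P}\ \|W_P(\theta)\psi_0\|.\tag{10}
$$

If $P$ is an initial segment of the run, then $W_P=1$ on $\mathcal V$. Otherwise $W_P=0$ on $\mathcal V$. Indeed, at the first edge where $P$ leaves the run, the guard is evaluated at the current integer value of the register, and it vanishes there.

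Each $W_P$ is a finite sum of imaginary exponentials, so it is Lipschitz on $\mathbb R$. By (8), every fixed Lipschitz function $W$ that vanishes on $\mathcal V$ satisfies

$$
\|W(\theta)\psi_0\|\le C\delta.\tag{11}
$$

Suppose now that the run is a finite path $P^*$ of length $N$. No path of length $N+1$ is an initial segment of it, and there are finitely many such paths. By (10) and (11), the term $l=N$ of (9) is $O(\delta)$. Since $\|\lambda\Phi'\|\le1/2$, so is the sum of all terms with $l\ge N$.

Among the finitely many paths of length at most $N$ that end at $J$, only $P^*$ is an initial segment of the run. The others contribute $O(\delta)$. Moreover $\|\psi_J\|\le\delta$ by (7c). The last component of (9) therefore gives

$$\|W_{P^*}(\theta)\psi_0\|\le C\delta.$$

Applying (11) to $1-W_{P^*}$, we obtain $\|\psi_0\|\le C\delta$. The second inequality of (8) completes the proof. ∎

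### B. Step 2: From the relations to a dissipative system

Expand each row of $D_\tau\psi$ into monomials, and number the monomials of all rows consecutively by $k=1,\dots,n$. The $k$th one has the form

$$
\beta_k\,e^{-i\tau d_ky/q_k}\,\psi_{j_k}(y/q_k),\tag{12}
$$

with rational $\beta_k$, $d_k\ge0$ and $q_k>0$. The number $n$ does not depend on $m$, and every state occurs among the $j_k$.

Let $\Gamma$ have one row for each row of $D_\tau$. Its $k$th column has the entry $\beta_k$ in the row to which the $k$th monomial belongs, and zeros elsewhere. Define the injective map $L:\mathbb C^{J+1}\to\mathbb C^n$ by $(L\psi)_k=\psi_{j_k}$.

The corner system $\Sigma_m^0$ is defined as follows.

- The travel times are $c_k=d_k+q_k$ and $c_k'=\lfloor c_k\rfloor+1-c_k$. Both are positive, and $c_k+c_k'$ is an integer.
- The velocities are $a_k=1/c_k$, $b_k=q_k/c_k$, $a_k'=1/c_k'$ and $b_k'=q_k/c_k'$.
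- The matrix $R$ is the Euclidean orthogonal projection onto the range of $L$.
- The matrix $S$ is the projection onto $\ker\Gamma$ that is orthogonal for $\langle\cdot,\cdot\rangle_q$.

These data are rational and computable from $m$, and the system is dissipative. By (12) and the choice of $c_k$,

$$
\Gamma\,U(i\tau)L\psi=e^{-i\tau y}D_\tau\psi.\tag{13}
$$

### C. Step 3: Energy loss in a round trip

**Proposition 7.** Let $s=\gamma+i\tau$, and let $T(s)$ be the round-trip operator of $\Sigma_m^0$.

1. If $m\in H$, there is $\rho<1$ such that $\|T(s)^2\|\le\rho$ whenever $\gamma\ge0$.
2. For every $m$, we have $\|T(s)^2\|\le1-c\gamma/|s|$ whenever $\gamma>0$.

Both statements also hold for $T_\square(s)$.

*Proof.* Let $f=L\psi$ and $\Lambda=\|f\|^2-\|SU(s)f\|_q^2$. Since $S$ is an orthogonal projection, $\Lambda=\Lambda_1+\Lambda_2$ with

$$
\Lambda_1=\sum_k\int_0^\infty(1-e^{-2\gamma c_kx})|f_k(x)|^2dx,\qquad
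\Lambda_2=\|(I-S)U(s)f\|_q^2 .
$$

The inequality $(1-z)^2\le1-z^2$ on $[0,1]$ gives $\|(U(s)-U(i\tau))f\|_q^2\le\Lambda_1$. Also, $\Gamma=\Gamma(I-S)$. Combining these facts with (13) and the expression for $\Lambda_1$, we get

$$
\|D_\tau\psi\|^2+\int_0^\infty\min(1,\gamma x)\,|\psi(x)|^2dx\le C\Lambda.\tag{14}
$$

If $m\in H$, then Lemma 6 and (14) give $\Lambda\ge c\|f\|^2$.

Now let $m$ be arbitrary and $\gamma>0$. Where $|\tau|x\le\pi$, we have $\operatorname{dist}(\tau x/2\pi,\mathcal V)\ge1/2$. Elsewhere, we have $\min(1,\gamma x)\ge\gamma/|s|$. By (14) and the first inequality of (8),

$$\|\psi_0\|^2\le C\frac{|s|}{\gamma}\Lambda.$$

The second inequality of (8) then gives $\Lambda\ge c(\gamma/|s|)\|f\|^2$.

Both $T(s)$ and $T_\square(s)$ are contractions whose range consists of functions of the form $L\psi$. For such a function $f$, both $\|T(s)f\|^2$ and $\|T_\square(s)f\|^2$ are at most $\|f\|^2-\Lambda$. The two statements follow. ∎

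**Corollary 8.**

1. If $m\in H$, then $\Sigma_m^0$ is strongly well-posed.
2. Let $m$ be arbitrary. If $h$ vanishes near $t=0$ and $\|h\|_1+\|\partial_th\|_1<\infty$ (weighted norms with $\gamma=1$), then (6) has a solution with $\|f\|_1<\infty$. This holds on $Q$ and on the unit square.

*Proof.* (1) By Plancherel's theorem, $\mathbf T^2$ has norm at most $\rho$ for each of the norms $\|\cdot\|_\gamma$ with $\gamma\ge0$. Hence

$$f=(I+\mathbf T)\sum_{l\ge0}\mathbf T^{2l}h$$

solves (6), and $\|f\|_\gamma\le2(1-\rho)^{-1}\|h\|_\gamma$. Applying (4) to $v$, and then to $w$, gives (3).

For uniqueness, suppose that $f=\mathbf Tf$, and let $f^{t}$ be $f$ truncated to the time interval $(0,t)$. Since $\mathbf T$ is causal, $\|f^t\|_0\le\|\mathbf T^2f^t\|_0\le\rho\|f^t\|_0$. Thus $f=0$.

(2) For $\operatorname{Re}s>1$, the operator $(I-T(s))^{-1}=(I+T(s))(I-T(s)^2)^{-1}$ is holomorphic and has norm at most $C|s|$. The function $s\hat h(s)$ belongs to the Hardy space $H^2$ of this half plane. So does $(I-T(s))^{-1}\hat h(s)$, and the Paley–Wiener theorem provides $f$. The argument for $T_\square$ is identical. ∎

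### D. Step 4: An infinite run gives a lossless wave

Assume that $m\notin H$. Let $(j^{(l)},\nu_l)$, $l\ge0$, be the successive states and register values of the run. The $\nu_l$ are positive integers with $\nu_0=1$ and $\nu_l\le2^m3^l$. Since $\lambda\le1/4$,

$$
\sum_l\lambda^l\nu_l<\infty.\tag{15}
$$

Choose a nonzero $\varphi_0\in C_c^\infty(1,2)$, and put

$$
\varphi(t,r)=\varphi_0(r)e^{2\pi it/r},\qquad
\psi_j(t,r)=\sum_{l:\ j^{(l)}=j}\lambda^l\varphi(t,r/\nu_l).
$$

Define $u=(v,w)$ by

$$
\begin{aligned}
v_k(t,x,y)&=\psi_{j_k}(t-c_ky/q_k,\ x+y/q_k),\\
w_k(t,x,y)&=\psi_{j_k}(t+c_k'y/q_k,\ x+y/q_k).
\end{aligned}\tag{16}
$$

Write $u=\sum_lu^{(l)}$, where $u^{(l)}$ collects the terms of index $l$. Each $u^{(l)}$ is smooth, and there is a constant $K$ such that, for all $t$,

$$
|u^{(l)}|+|\partial_tu^{(l)}|\le C\lambda^l,\qquad
\operatorname{supp}u^{(l)}(t)\subset[0,K\nu_l]^2.\tag{17}
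$$

**Lemma 9.** The function $u$ is a trajectory of $\Sigma_m^0$. It satisfies $v=w=Rw$ on $\{y=0\}$ and $w=v=Sv$ on $\{x=0\}$. Its energy is constant and nonzero, and $\|w(t,\cdot,0)\|\ge\|\varphi_0\|$ for all $t$.

*Proof.* By (15) and (17), the series for $u$ and $\partial_tu$ converge in $L^2(Q)$ and in $L^2(\partial Q)$, uniformly in $t$. Each component in (16) is constant along its characteristics, so (1) holds. On $\{y=0\}$ we have $v=w=L\psi$, which is fixed by $R$.

For the other side, we use the identity

$$
\varphi(t-dr,\ r/\nu)=\mathbf e(d\nu)\,\varphi(t,r/\nu).\tag{18}
$$

It shows that $\psi_j(\cdot,r)$ has period $r$. Since $c_k+c_k'$ is an integer, $v=w$ on $\{x=0\}$. It remains to check that $\Gamma v=0$ there.

With $t'=t-y$, we have $v_k(t,0,y)=\psi_{j_k}(t'-d_ky/q_k,\ y/q_k)$. By (18), the delay multiplies the term of index $l$ by $\mathbf e(d_k\nu_l)$. In other words, each exponential sum in (7a) and (7b) acts on that term through its value at $\nu_l$.

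State $0$ occurs only for $l=0$, and $1-\mathbf e$, $\sigma_2$ and $\sigma_3$ vanish at $\nu_0=1$. So the rows (7a) vanish. The row (7c) vanishes because state $J$ never occurs.

Finally, let $\alpha$ be an edge leaving $j^{(l)}$. If the run takes $\alpha$ at that step, then $\chi_\alpha(\nu_l)=1$ and $q_\alpha\nu_l=\nu_{l+1}$. Otherwise $\chi_\alpha(\nu_l)=0$. The row (7b) of a state $j\ge1$ is therefore

$$
\sum_{l:\ j^{(l)}=j}\lambda^l\varphi(t',y/\nu_l)-\lambda\sum_{l:\ j^{(l+1)}=j}\lambda^l\varphi(t',y/\nu_{l+1})=0.
$$

Thus $Sv=v$ on $\{x=0\}$. The energy is constant by (5). The remaining claims follow from $\psi_0=\varphi$. ∎

### E. Step 5: From a lossless wave to growth

Let $\Sigma_m$ consist of two copies of $\Sigma_m^0$, with unknowns $u=(v,w)$ and $\tilde u=(\tilde v,\tilde w)$, where the first copy drives the second:

$$
v=Rw,\quad\tilde v=R\tilde w+Rw\ \text{ on }\{y=0\},\qquad
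w=Sv,\quad\tilde w=S\tilde v\ \text{ on }\{x=0\}.
$$

This is a corner system of size $2n$.

*Proof of Theorem 1.* Let $m\in H$. Apply Corollary 8(1) to the first copy. The estimate (3) controls the trace $Rw$, which is a boundary datum for the second copy. Applying the corollary again shows that $\Sigma_m$ is strongly well-posed.

Let $m\notin H$, and let $u$ be the wave of Lemma 9. Choose a smooth function $\eta(t)$ that equals $0$ near $t=0$ and $1$ for $t\ge1$. By (15) and (17), the function $h=\eta\,w|_{y=0}$ satisfies the hypotheses of Corollary 8(2). Hence $\Sigma_m^0$ has a solution $\tilde u$ with $g_1=h$ and all other data zero. For $t\ge1$, the pair $(u,\tilde u)$ satisfies the homogeneous equations of $\Sigma_m$.

We evaluate (5) for $t\ge1$, using Lemma 9 and the self-adjointness of the two projections. On $\{x=0\}$, the integrand is

$$\langle S\tilde v,v\rangle_q-\langle\tilde v,v\rangle_q=0.$$

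On $\{y=0\}$, it is

$$\langle R\tilde w+w,w\rangle-\langle\tilde w,w\rangle=|w|^2.$$

Therefore $\frac d{dt}\langle\tilde u,u\rangle_E\ge\|\varphi_0\|^2$. Since $\|u(t)\|_E$ is constant, the Cauchy–Schwarz inequality gives $\|\tilde u(t)\|\ge ct-C$. Moving the origin of time to $t=1$ gives the required trajectory. ∎

## V. Proof of Theorem 2

We pose $\Sigma_m^0$ on the unit square and show that it is exponentially stable if and only if $m\in H$.

*The semigroup.* Suppose that $u(0)$ is smooth and compactly supported in the open square. Then $h$ in (6) is smooth in $t$ and vanishes outside a compact subinterval of $(0,\infty)$. By Corollary 8(2), a trajectory starts from $u(0)$. The initial values of trajectories thus form a dense invariant subspace of $L^2$. Since the energy is nonincreasing, trajectories are unique, and they extend by density to a semigroup $G(t)$ of contractions for $\|\cdot\|_E$.

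*The case $m\in H$.* Proposition 7(1) for $T_\square$, together with (4) for $\gamma=0$, shows that the inflow traces of a trajectory satisfy

$$\|u_{\rm in}\|_0\le C\|u(0)\|.$$

There is $t_0$ such that every characteristic leaves the square within time $t_0$. For $t\ge t_0$, the energy at time $t$ is therefore at most the inflow during $[t-t_0,t]$. Integrating in $t$ gives

$$\int_0^\infty\|u(t)\|_E^2\,dt\le C\|u(0)\|_E^2 .$$

As the energy is nonincreasing, $\|G(t)\|^2\le C/t$. Thus $\|G(t_1)\|<1$ for some $t_1$, and the semigroup property gives exponential decay.

*The case $m\notin H$.* Fix $t>0$. By scaling, $\|G(t)\|$ equals the norm at time $\ell t$ of the corresponding semigroup $G_\ell$ on $\Omega_\ell=(0,\ell)^2$. Let $u$ be the wave of Lemma 9, normalized to have energy $1$ on $Q$, and put

$$\varepsilon_\ell=\sum_{l:\ K\nu_l\ge\ell}\lambda^l\nu_l .$$

By (15), $\varepsilon_\ell\to0$ as $\ell\to\infty$.

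By (17), the part of $u$ outside $\Omega_\ell$ has norm at most $C\varepsilon_\ell$ at all times. Also by (17), $|u|\le C\varepsilon_\ell/\ell$ on the sides $\{x=\ell\}$ and $\{y=\ell\}$. The energy that $u$ brings through these sides during $[0,\ell t]$ is thus at most $Ct\varepsilon_\ell^2$.

Let $z$ be a trajectory on $\Omega_\ell$. The difference $u-z$ satisfies the homogeneous conditions (2), and its inflow through the other two sides is that of $u$. The energy identity on $\Omega_\ell$ gives

$$\|u(\ell t)-z(\ell t)\|_E^2\le\|u(0)-z(0)\|_E^2+Ct\varepsilon_\ell^2 .$$

Let $z(0)$ tend to $u(0)|_{\Omega_\ell}$, whose energy is at most $1$. We obtain

$$\|G(t)\|=\|G_\ell(\ell t)\|\ge1-C(1+\sqrt t\,)\,\varepsilon_\ell .$$

Letting $\ell\to\infty$ shows that $\|G(t)\|=1$ for every $t$. The system is not exponentially stable.

Since $H$ is undecidable and the size of $\Sigma_m^0$ does not depend on $m$, the theorem follows. ∎

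## VI. Conclusions

Trajectory boundedness is decidable in polynomial time for finite-dimensional LTI systems, and it remains so for constant-coefficient equations on $\mathbb R^d$ with $d$ fixed. One corner in the plane makes it undecidable, even when the interior dynamics is pure transport. The same holds for strong well-posedness, and for exponential stability on a square. Any decidable sufficient condition for one of these properties must therefore miss some systems that have it.

Three questions are left open. Our systems are symmetric but not strictly hyperbolic, so the strictly hyperbolic case is not covered. Our results do not address well-posedness with a loss of derivatives. Finally, the size of our systems is dictated by a universal program, and we do not know the smallest size at which undecidability occurs.

## Appendix

### A. Proof of Lemma 5

Write the equation as $\partial_tz+V\cdot\nabla z=F$ on the domain $\Omega$, whose outer normal is $\mathbf n$. A distributional solution is absolutely continuous along almost every characteristic, with derivative $F$. Almost every backward characteristic ends on $\{t=0\}$ or on an inflow side, since those that meet a corner form a null set. This gives uniqueness and a formula for the solution.

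Let $z,\tilde z$ be two solutions, with sources $F,\tilde F$. Integrate the derivative of $\tilde z\bar z$ along the characteristics and apply Fubini's theorem. This gives

$$
\frac d{dt}\langle\tilde z,z\rangle=-\int_{\partial\Omega}(V\cdot\mathbf n)\,\tilde z\bar z+\langle\tilde F,z\rangle+\langle\tilde z,F\rangle .
$$

Summing over the components with the weights of $\|\cdot\|_E$ yields (5).

Now take $\tilde z=z$, multiply by $e^{-2\gamma t}$, and use $2\|F\|\|z\|\le\gamma\|z\|^2+\gamma^{-1}\|F\|^2$. Since $V\cdot\mathbf n$ is a nonzero constant on each side, integration in $t$ gives (4). Continuity in $t$ with values in $L^2$ follows from (4) by approximating the data with smooth compactly supported functions. ∎

### B. Proof of Theorem 3

We use two classical results.

- *The Kreiss matrix theorem* [2]. A family of $n\times n$ matrices $B$ satisfies $\sup_{B,\,t\ge0}\|e^{tB}\|<\infty$ if and only if $sI-B$ is invertible for $\operatorname{Re}s>0$ and $\operatorname{Re}s\,\|(sI-B)^{-1}\|$ is bounded there, uniformly in $B$.
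- *Real decision in fixed dimension* [18]. A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in the number, the degrees and the coefficient bit sizes of its polynomials.

For $s=\gamma+i\tau$, define

$$
p_1=\gamma^2\,\|\operatorname{adj}(sI-A(i\xi))\|_{\rm Frob}^2,\qquad p_2=|\det(sI-A(i\xi))|^2 .
$$

These are polynomials in $(\gamma,\tau,\xi)$ with rational coefficients. For fixed $d$, they can be computed in polynomial time: evaluate the determinant and the cofactors of $sI-A(z)$ on an integer grid by Bareiss's algorithm [17], interpolate, and substitute.

The resolvent condition is equivalent to the sentence

$$\exists C\ \ \forall\gamma,\tau,\xi:\quad\gamma>0\ \Longrightarrow\ p_1\le Cp_2 .$$

Indeed, by Cramer's rule this inequality is the resolvent bound wherever $p_2\ne0$. It also excludes eigenvalues with positive real part, because the resolvent is unbounded near an eigenvalue. The sentence has $d+3$ variables, so it can be decided in polynomial time. ∎
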